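\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\HHI}{\mathrm{HHI}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Ownership Concentration and the Welfare Cost of Closed-Loop Competition in Linear-Quadratic Battery Dispatch}
\author{Claude}
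\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much welfare is lost when a battery fleet is divided among strategic operators who react to each other's state of charge. We study the affine closed-loop equilibrium of the finite-horizon linear-quadratic dispatch game of Hu, Ludkovski and Zhang, with one price, identical units, no idiosyncratic noise, arbitrary ownership shares and an arbitrary square-integrable price signal. Suppose first that charging rates are not penalized. For each nonzero signal, the deadweight loss is then bounded above and below by constant multiples of the Herfindahl--Hirschman index (HHI), uniformly in the number and sizes of the operators. The worst-case fraction of welfare lost is $\HHI/2+o(\HHI)$ as $\HHI\to0$. With $N$ equal operators the loss has order $1/N$ and the price distortion has order $N^{-1/2}$, against at most $1/N^2$ and $1/N$ under open-loop (Cournot) competition. A merger of $M$ of these operators lowers their profit when $\sqrt N\ll M\ll N$. An explicit expansion, valid also for small rate penalties, describes how such a penalty restores the Cournot orders.
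\end{abstract}

\noindent\textbf{Keywords:} battery energy storage system (BESS), closed-loop Nash equilibrium, price of anarchy, Herfindahl--Hirschman index

\section{Introduction}

Battery energy storage systems (BESSs) are now numerous enough to move wholesale electricity prices, and most of them are dispatched for profit. A regulator therefore needs to know how much of the social value of a fleet is lost to market power, and how quickly this loss falls as ownership is dispersed. The same question decides when price-taking and mean field models are accurate. The usual measure of concentration is the Herfindahl--Hirschman index $\HHI=\sum_i m_i^2$, where $m_i$ is the share of operator $i$.

\citet{hlz} model intraday dispatch as a linear-quadratic (LQ) differential game in which the price depends on the sum of the charging rates and every state of charge (SOC) is public. They reduce the closed-loop Nash equilibrium to a Riccati system. They prove that it is solvable on short horizons, and on all horizons for five or more identical operators. They also expand the homogeneous system in $1/N$ as units are added, and they explore unequal sizes and coalitions numerically. They do not bound the welfare loss.

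The welfare bounds known to us for quantity competition in storage concern open-loop play, where dispatch reacts to demand but not to rivals. For $N$ identical batteries and a linear price, \citet{abbx} bound the price of anarchy by $1+1/(N(N+2))$, and they extend the bound to unequal capacities through the Herfindahl index. \citet{jns} obtain the same tight bound for identical batteries in continuous time under convex constraints. In these models at most a fraction $1/(N+1)^2$ of welfare is lost.

In this article we show that closed-loop competition removes market power much more slowly. We take a fixed fleet of identical units facing one price, without idiosyncratic noise, and divide it into arbitrary shares. When there is no penalty on charging rates, we prove the following for the affine equilibrium.
\begin{enumerate}[(a)]
\item For each nonzero price signal, the deadweight loss is comparable to $\HHI$, uniformly over all ownership structures. As $\HHI\to0$, the worst-case fraction of welfare lost is $\HHI/2+o(\HHI)$ (Theorem~\ref{thm:hhi}).
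\item The price distortion and the operators' excess profit are explicit multiples of $\sum_i m_i^{3/2}$, up to an error $o(\sqrt{\HHI})$ (Theorem~\ref{thm:exp}). In order of magnitude, $N$ equal operators compete like $\sqrt N$ Cournot firms.
\item An operator with a small share, facing a sufficiently fragmented fringe, earns strictly less than she would under perfect competition (Corollary~\ref{cor:major}).
\end{enumerate}
The upper bound and the expansion also allow a rate penalty $\eta$. With equal shares, as $N\to\infty$ and $\eta\to0$, the loss has order $1/(N+\eta N^2)$. The Cournot order thus returns only once $N$ reaches about $1/\eta$.

The mechanism is as follows. If operator $i$ acquires extra energy, her rivals expect her to sell it off at a speed of order $m_i^{-1/2}$, and their feedback rules buy in anticipation. Keeping the energy then raises the price in proportion to this speed. Her incentive to withhold is of order $\sqrt{m_i}$ per unit of capacity, where a Cournot firm's is of order $m_i$.

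The difficulty is that the Riccati system has of order $N^3$ unknowns and becomes singular as the shares shrink, with a separate fast time scale for each size of operator. We use it only to construct the equilibrium. The estimates rest on an inequality in the style of the smoothness method of \citet{rough}, with an extra term for the reaction of rivals. Applied in every subgame, this inequality bounds its own extra term. A triangular factorization then identifies the fast speeds.

Several earlier results are close to ours. \citet{mmn} study a symmetric, infinite-horizon trading game with the same price impact and holding costs and no rate penalty. They find numerically that the closed-loop equilibrium is near the open-loop one, and they leave its many-player limit open. We treat the finite-horizon counterpart with unequal players: the two equilibria have the same limit but approach it at different rates. \citet{fb} prove closed-loop convergence at rate $1/N$ in a trading game whose scaling corresponds here to a fixed $\eta>0$. \citet{vayanos} found a welfare loss of order $1/N$, in place of $1/N^2$, in a dynamic double auction. His loss comes from the slow sharing of privately known endowment shocks, whereas our operators have neither private information nor idiosyncratic shocks. Unprofitable mergers and disadvantageous market power are known in other models; see \citet{ssr} and \citet{karp}.

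Section~\ref{sec:model} describes the market and Section~\ref{sec:riccati} its equilibrium. Section~\ref{sec:welfare} gives the welfare bounds. Section~\ref{sec:asym} gives the expansion and its consequences for equal and Major/Minor markets. Section~\ref{sec:conclusion} concludes, and the Appendix contains all proofs.

\section{Power Market with a Divided BESS Fleet}\label{sec:model}

\subsection{State Dynamics}

Fix a horizon $T$ and a filtered probability space satisfying the usual conditions. Let $\cH$ be the Hilbert space of progressively measurable square-integrable processes, with $\ip{\alpha}{\beta}=\E\int_0^T\alpha_t\beta_t\,dt$ and norm $\|\cdot\|$. Write $(\sS\beta)_t=\int_0^t\beta_r\,dr$.

There are $N\ge1$ operators, with shares $m_i>0$ that sum to one. Operator $i$ charges at rate $\alpha^i\in\cH$. Her SOC, measured from its target, is $S^i=\sS\alpha^i$. In units where the price curve has slope one, the price is
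\[
P=P^0+A,\qquad A=\sum_{i=1}^N\alpha^i .
\]
The \emph{signal} $P^0\in\cH$ is the price without storage. It is an Ornstein--Uhlenbeck process in \citet{hlz}, and it is arbitrary here.

\subsection{Economic Objective}

Define a positive self-adjoint operator $Z$ on $\cH$ by
\[
\ip{Z\beta}{\beta}=|\beta|_Z^2:=\eta\|\beta\|^2+\gamma\|\sS\beta\|^2+\delta\,\E\big[(\sS\beta)_T^2\big].
\]
Operator $i$ minimizes
\begin{equation}\label{eq:J}
J^i=\ip{P}{\alpha^i}+\frac{|\alpha^i|_Z^2}{2m_i}.
\end{equation}
Division by $m_i$ is the sizing rule of \citet[Section~5]{hlz}. In their notation, $(\eta,\gamma,\delta)=2(c_2,c_3,c_4)/c_1$, with the cost coefficients of the whole fleet.

Throughout, $T>0$, $\gamma>0$ and $\delta\ge0$ are fixed, and $\eta\in[0,1]$. The letters $C$ and $c$ denote positive constants that depend only on $(T,\gamma,\delta)$. Any further dependence is displayed.

\begin{remark}
Targets and self-generation that are proportional to the shares add to \eqref{eq:J} a constant and a term $\ip{p}{\alpha^i}$, with $p$ common to all operators. They can be absorbed into $P^0$. We omit the idiosyncratic SOC noise of \citet{hlz}.
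\end{remark}

\subsection{Welfare and Concentration}

Welfare is the saving in generation cost, net of storage costs:
\[
W=-\ip{P^0}{A}-\tfrac12\|A\|^2-\sum_i\frac{|\alpha^i|_Z^2}{2m_i}.
\]
It is maximized by $\alpha^i=m_iA^\star$, where
\begin{equation}\label{eq:star}
(I+Z)A^\star=-P^0,\qquad P^\star:=P^0+A^\star=-ZA^\star .
\end{equation}
This is also the price-taking equilibrium. Its welfare is $W^\star=\frac12(\|A^\star\|^2+|A^\star|_Z^2)$, and the fleet earns $\pi^\star=\frac12|A^\star|_Z^2$. Neither depends on the shares. For every profile,
\begin{equation}\label{eq:loss}
W^\star-W=\tfrac12\|P-P^\star\|^2+\sum_i\frac{|\alpha^i-m_iA^\star|_Z^2}{2m_i}.
\end{equation}

We measure concentration by
\[
m=\max_i m_i,\qquad \theta_i=\frac{m_i}{\sqrt{2m_i+\eta}},\qquad
\Theta=\sum_i m_i\theta_i,\qquad H=\sum_i m_i\theta_i^2 ,
\]
and we set $D=H+m^2$ and $\eps=\sqrt{m+\eta}$. Note that $\Theta^2\le H$. When $\eta=0$,
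\begin{equation}\label{eq:eta0}
H=\tfrac12\HHI,\qquad \Theta=\tfrac1{\sqrt2}\sum_i m_i^{3/2},\qquad D\le\tfrac32\HHI,\qquad \eps\le\HHI^{1/4}.
\end{equation}

\section{Riccati System and Response Operators}\label{sec:riccati}

\subsection{The Closed-Loop Equilibrium}

Let $e_i$ be the coordinate vectors of $\bbR^N$ and $\one$ their sum. Put
\[
d_i=2+\frac{\eta}{m_i},\qquad Q_i=\one e_i^\top+e_i\one^\top+\frac{\eta}{m_i}e_ie_i^\top .
\]
We seek a feedback profile $\bm\alpha_t=K(t)\bm S_t+g_t$, where $\bm S=(S^1,\dots,S^N)^\top$. It is determined by symmetric matrices $V^i(t)$ and processes $y^i\in\cH^N$ that solve, for $i=1,\dots,N$,
\begin{equation}\label{eq:ric}
\left\{
\begin{aligned}
-\dot V^i&=V^iK+K^\top V^i+K^\top Q_iK+\tfrac{\gamma}{m_i}e_ie_i^\top,\qquad V^i(T)=\tfrac{\delta}{m_i}e_ie_i^\top,\\
y^i_t&=\E\Big[\int_t^T\big(V^ig+K^\top(y^i+Q_ig+P^0e_i)\big)_r\,dr\,\Big|\,\mathcal F_t\Big],\\
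0&=e_i^\top(Q_iK+V^i),\qquad 0=e_i^\top(Q_ig+y^i)+P^0 .
\end{aligned}
\right.
\end{equation}
For an Ornstein--Uhlenbeck signal this gives the equilibrium of \citet[Theorem~3.1]{hlz}.

\begin{proposition}[Well-posedness]\label{prop:eq}
System \eqref{eq:ric} has a unique solution on $[0,T]$. From any initial time and state, if operator $i$ adds $u$ to her feedback while the others keep theirs, her cost rises by $\frac{d_i}{2}\|u\|^2$. The feedback profile is therefore a subgame-perfect Nash equilibrium.
\end{proposition}

This is only a preliminary. Its proof bounds each cost from above and their sum from below, in the spirit of \citet{bf}. Global solvability of a related trading game is proved by \citet{fb}.

All our results concern this equilibrium. We write $\hat\alpha^i$ for its dispatch, $\hat P$ for its price, $\Pi^i=-\hat J^i$ for its profits, and $\cL$ for its deadweight loss \eqref{eq:loss}.

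\subsection{Response Operators}

A \emph{Volterra operator} is a map $\beta\mapsto\int_0^t\lambda(t,\tau)\beta_\tau\,d\tau$ with a continuous deterministic kernel. The operators of the form $I$ plus a Volterra operator form a group. They act on $L^2(0,T)$ and, path by path, on $\cH$. The adjoint on $\cH$ is the pathwise adjoint followed by the orthogonal projection onto $\cH$. Hence norm bounds on $L^2(0,T)$, for these operators or their adjoints, carry over to $\cH$.

Let $\Phi(t,\tau)$ be the fundamental matrix of $K$. If operator $i$ adds $u$ to her feedback, the dispatch profile changes by
\[
e_iu_t+K(t)\int_0^t\Phi(t,\tau)e_iu_\tau\,d\tau .
\]
Let $R_iu$ be the sum of its coordinates, which is the change in the price. Let $G_i^{-1}u$ be its $i$th coordinate. Both $R_i-I$ and $G_i-I$ are Volterra operators. To change her own dispatch by $\beta$, the operator must depart from her feedback by $G_i\beta$, and this moves the price by $R_iG_i\beta$.

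\begin{proposition}\label{prop:id}
For every $i$ and every $\beta\in\cH$,
\begin{gather}
\ip{\hat P}{\beta}+\frac{\ip{Z\hat\alpha^i}{\beta}}{m_i}+\ip{R_i^*\hat\alpha^i}{G_i\beta}=0,\label{eq:foc}\\
d_i\|G_i\beta\|^2=2\ip{R_i^*\beta}{G_i\beta}+\frac{|\beta|_Z^2}{m_i},\label{eq:kalman}\\
\hat J^i\le\ip{\hat P}{\beta}+\frac{|\beta|_Z^2}{2m_i}+\frac{\|R_i^*\beta\|^2}{2d_i}.\label{eq:smooth}
\end{gather}
\end{proposition}

Identity \eqref{eq:kalman} is a form of the return-difference identity of \citet{kalman}. Inequality \eqref{eq:smooth} compares the equilibrium cost with that of a price taker, and it does not involve $G_i$.

\section{Welfare Cost of Concentration}\label{sec:welfare}

\subsection{Closed-Loop Competition}

\begin{theorem}[General upper bound]\label{thm:upper}
For every $N$, all shares, every $\eta\in[0,1]$ and every $P^0\in\cH$,
\[
\cL+\tfrac12\|\hat P-P^\star\|^2\le\big(H+C\eps^{1/6}D\big)\,W^\star .
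\]
\end{theorem}

Without a rate penalty, this bound has the right order for every ownership structure, and its leading constant is optimal.

\begin{theorem}[Herfindahl law]\label{thm:hhi}
Let $\eta=0$.
\begin{enumerate}[(i)]
\item For every $P^0\ne0$ there is $c(P^0)>0$ such that, for every $N$ and all shares,
\[
c(P^0)\,\HHI\le\frac{\cL}{W^\star}\le C\,\HHI .
\]
\item The supremum of $\cL/W^\star$ over all $P^0\neq0$ and all ownership structures with $\HHI=h$ equals $h/2+o(h)$ as $h\to0$.
\end{enumerate}
\end{theorem}

Equivalently, for $\eta=0$ the price of anarchy $\sup W^\star/W$ at index $h$ is $1+h/2+o(h)$.

\subsection{Comparison with Open-Loop Competition}

In the open-loop game each operator takes the processes $\alpha^j$, $j\ne i$, as given. Let $\cL^{\rm ol}$ be the loss in its unique equilibrium. The first bound below is the analogue, for our costs, of those in \citet{abbx} and \citet{jns}.

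\begin{proposition}\label{prop:ol}
With equal shares, $\cL^{\rm ol}\le W^\star/(N+1)^2$. If $\delta>0$ and $P^0$ is a square-integrable martingale plus $\sS b$ for some $b\in\cH$, then $\cL^{\rm ol}\le C(P^0)\sum_i m_i^3$ for all shares.
\end{proposition}

The second hypothesis covers Ornstein--Uhlenbeck signals. Under it, if $\eta=0$ and $P^0\neq0$, then $\cL\ge c(P^0)\,\cL^{\rm ol}/m$. The open-loop model thus understates the loss by a factor that is unbounded as ownership is dispersed.

\section{Asymptotic Behavior of an Unconcentrated Market}\label{sec:asym}

Let $k$ solve the scalar Riccati equation of the planner, and define the planner's response operator $R$:
\begin{equation}\label{eq:k}
(1+\eta)(k^2-\dot k)=\gamma,\qquad (1+\eta)k(T)=\delta,\qquad R=(I+k\sS)^{-1}.
\end{equation}
We have $0<k\le C$ on $[0,T)$. Define two processes, neither of which depends on the shares:
\begin{equation}\label{eq:psi}
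\psi=R^*A^\star,\qquad Y=-\sqrt\gamma\,(I+Z)^{-1}\sS^*\psi .
\end{equation}

\begin{theorem}\label{thm:exp}
Fix $P^0\in\cH$. As $\eps=\sqrt{m+\eta}\to0$, uniformly in $N$ and in the shares,
\begin{align}
\|\hat P-P^\star-\Theta Y\|&=o(\sqrt D),\label{eq:e1}\\
\sum_i m_i\Big\|\sS\Big(\frac{\hat\alpha^i}{m_i}-A^\star-\Theta Y\Big)+\frac{\theta_i-\Theta}{\sqrt\gamma}\,\psi\Big\|^2&=o(D),\label{eq:e2}\\
\cL-\tfrac12\Theta^2\big(\|Y\|^2+|Y|_Z^2\big)-\tfrac12(H-\Theta^2)\|\psi\|^2&=o(D),\label{eq:e3}\\
\sum_i\Pi^i-\pi^\star-\varrho\,\Theta&=o(\sqrt D),\label{eq:e4}
\end{align}
where $\varrho=-\ip{A^\star}{Y}$. If $P^0\ne0$, then $\psi\ne0$, $Y\ne0$ and $\varrho>0$.
\end{theorem}

By \eqref{eq:e2}, $\theta_i$ measures the withholding of operator $i$ per unit of capacity. Its share-weighted mean $\Theta$ distorts the price. Its variance $H-\Theta^2$ measures the misallocation of energy within the fleet. These are the two terms of the loss in \eqref{eq:e3}.

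\subsection{The Homogeneous Case}

\begin{corollary}\label{cor:equal}
Fix $P^0$ and let $m_i=1/N$. As $N\to\infty$ and $\eta\to0$, at any relative speed,
\[
\hat P-P^\star=\frac{Y+o(1)}{\sqrt{2N+\eta N^2}}\quad\text{in }\cH,\qquad
\cL=\frac{\|Y\|^2+|Y|_Z^2+o(1)}{2(2N+\eta N^2)} .
\]
\end{corollary}

\begin{remark}
Small rate penalties are the case considered by \citet{hlz}. Their Table~1 has $c_1=1$ and $c_2=0.1$ per unit. Any division of 32 such units has $\eta\le m_i/5$, so every $\theta_i$ is within $5\%$ of $\sqrt{m_i/2}$. Our limit divides a fixed fleet more and more finely, whereas their Section~6 enlarges the fleet.
\end{remark}

\subsection{Major/Minor Market}

\begin{corollary}\label{cor:major}
Let $\eta=0$ and fix $P^0\ne0$. Suppose that $m_1\to0$ and $\sum_{j\ge2}m_j^2=o(m_1^2)$. Then
\[
\frac{\Pi^1}{m_1}=\pi^\star-\frac{m_1}{4}\|\psi\|^2+o(m_1),\qquad
\frac{\sum_{j\ge2}\Pi^j}{1-m_1}=\pi^\star+o(m_1).
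\]
In particular, suppose that $M$ out of $N$ equal operators merge, with $M/N\to0$ and $M/\sqrt N\to\infty$. For large $N$, the merger strictly lowers their joint profit.
\end{corollary}

The Major operator bears a first-order cost of withholding, but the fringe replaces her volume and the price moves only by $o(m_1)$. \citet[Section~5.1]{hlz} observe numerically that the per-unit revenue of a Major operator initially falls with her size.

\section{Conclusion}\label{sec:conclusion}

In the LQ dispatch game without rate penalty, the welfare cost of closed-loop competition is proportional, up to constants, to the Herfindahl index. With equal shares it is larger than the Cournot loss by a factor of at least order $N$. The gap arises because operators react to each other's stored energy, and a rate penalty closes it only when the penalty is large compared with individual shares.

Our constants depend on $(T,\gamma,\delta)$, and the expansions do not say how dispersed a given market must be before the leading terms dominate. The proofs use the linear price and the quadratic costs. Hard SOC limits, convex price curves, network constraints and non-affine equilibria are not covered.

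\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:riccati}}

The \emph{unforced game from} $(\tau,s)$ is the game with $P^0=0$, started at time $\tau$ from the deterministic state $s\in\bbR^N$.

\begin{proof}[Proof of Proposition \ref{prop:eq}]
The matrix with rows $e_i^\top Q_i$ is $\one\one^\top+\operatorname{diag}(d_i-1)$, which is invertible. The last line of \eqref{eq:ric} therefore determines $K$ linearly from $(V^i)$, and $g$ linearly from $(y^i)$ and $P^0$. The first line is then a polynomial ODE and has a unique maximal backward solution.

Suppose that this solution exists on $[\tau,T]$. The second line is a linear backward equation with bounded coefficients, and Picard iteration gives its unique solution. The running cost of operator $i$ is $P^0\alpha^i+\frac12\bm\alpha^\top Q_i\bm\alpha+\frac{\gamma}{2m_i}(S^i)^2$. Take $\bm\alpha=K\bm S+g+ue_i$, and add this cost to the drift of $\frac12\bm S^\top V^i\bm S+\bm S^\top y^i$. By \eqref{eq:ric}, the sum is
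\[
\tfrac{d_i}{2}u^2+g^\top y^i+P^0g^i+\tfrac12g^\top Q_ig .
\]
Only the first term depends on $u$ or on $\bm S$. The stochastic integral has mean zero, since $\sup_t|\bm S_t|$ and the martingale part of $y^i$ are square-integrable. This proves the formula for the cost of a deviation on $[\tau,T]$.

It remains to exclude blow-up. In the unforced game from $(\tau,s)$, the equilibrium cost of operator $i$ is $J^i=\frac12s^\top V^i(\tau)s$. She may stay idle, and the payments of all operators sum to $\int_\tau^TA^2$. Hence
\begin{equation}\label{eq:idle}
J^i\le\frac{(\gamma T+\delta)(s^i)^2}{2m_i},\qquad \sum_iJ^i\ge\int_\tau^TA^2\,dt\ge0 .
\end{equation}
These inequalities bound every $V^i(\tau)$ from both sides, independently of $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}]
Let operator $i$ change her dispatch by $\beta$. Computing the change in cost from \eqref{eq:J} and from Proposition~\ref{prop:eq} gives
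\[
\ip{\hat P}{\beta}+\ip{R_iG_i\beta}{\hat\alpha^i+\beta}+\frac{\ip{Z\hat\alpha^i}{\beta}}{m_i}+\frac{|\beta|_Z^2}{2m_i}=\frac{d_i}{2}\|G_i\beta\|^2 .
\]
The terms linear in $\beta$ give \eqref{eq:foc}, and the quadratic terms give \eqref{eq:kalman}. If instead she replaces her dispatch by $\beta$, then, with $u=G_i(\beta-\hat\alpha^i)$,
\[
\hat J^i=\ip{\hat P}{\beta}+\frac{|\beta|_Z^2}{2m_i}+\ip{u}{R_i^*\beta}-\frac{d_i}{2}\|u\|^2 .
\]
Maximizing the last two terms over $u$ gives \eqref{eq:smooth}.
\end{proof}

\subsection{Proofs for Section \ref{sec:welfare}}

Theorem~\ref{thm:hhi} uses Theorem~\ref{thm:exp} and is proved in Appendix~\ref{app:hhi}. Put
\[
w_i=m_i\theta_i^2=\frac{m_i^2}{d_i},\qquad \mu=\max_i\theta_i^2=\frac{m^2}{2m+\eta},
\]
so that $H=\sum_iw_i\le\mu\le\min\{m,m^2/\eps^2\}$. Let $\Lambda$ be the smallest constant such that
\[
\sum_iw_i\|R_i^*\phi\|^2\le\Lambda\|\phi\|^2\qquad\text{for all }\phi\in L^2(0,T).
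\]
Our goal is to bound $\Lambda$.

For $s\in\bbR^N$ write $|s|_m^2=\sum_j(s^j)^2/m_j$. A linear functional $F$ on $\bbR^N$ has squared dual norm $\sum_jm_jF(e_j)^2$. Therefore
\begin{equation}\label{eq:dual}
F(s)^2\le b\,|s|_m^2\ \text{ for all }s\quad\Longrightarrow\quad\sum_jw_jF(e_j)^2\le\mu b .
\end{equation}

\paragraph{The unforced game.}
In the unforced game from $(\tau,s)$, norms and inner products are taken on $[\tau,T]$, and controls are extended by zero to $[0,\tau)$. For a path $X$ put
\[
\cC(X)=\tfrac12\int_\tau^T(\eta\dot X^2+\gamma X^2)\,dt+\tfrac12\delta X(T)^2 .
\]
Completing the square with \eqref{eq:k} gives
\begin{equation}\label{eq:square}
\tfrac12\|\dot X\|^2+\cC(X)=\tfrac{1+\eta}{2}\big(k(\tau)X(\tau)^2+\|\dot X+kX\|^2\big).
\end{equation}
Taking $\tau=0$ and $X(0)=0$ shows that $I+Z=(1+\eta)(R^{-1})^*R^{-1}$ and $\|R\|\le1$.

Let $s(t)$ be the equilibrium path from $(\tau,s)$, and define
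\[
X=\sum_js^j,\qquad x=X(\tau),\qquad A=\dot X,\qquad z^j=s^j-m_jX,\qquad v=A+kX .
\]
Then $\sum_jz^j=0$ and $|s(t)|_m^2=X(t)^2+|z(t)|_m^2$. We write $A^{\tau,s}$ and $v^{\tau,s}$ when the starting point matters. Both are linear in $s$, and the kernel of $R_j-I$ is $A^{\tau,e_j}(t)$.

Let $\bar X$ solve $\dot{\bar X}=-k\bar X$ with $\bar X(\tau)=x$, and put $\bar A=\dot{\bar X}$. This path minimizes \eqref{eq:square} among paths starting at $x$. Its first-order condition, together with the Cauchy--Schwarz inequality for $\cC$, gives
\begin{equation}\label{eq:bar}
\cC(\bar X+\sS\phi)=\cC(\bar X)-\ip{\bar A}{\phi}+\tfrac12|\phi|_Z^2,\qquad |\ip{\bar A}{\phi}|\le C|x|\,|\phi|_Z .
\end{equation}
Also $\|\bar A\|\le C|x|$. Finally, put
\[
\ell(\tau,s)=\frac{1+\eta}{2}\|v\|^2+\sum_j\frac{\cC(z^j)}{m_j},\qquad
\kappa_r(\tau)=r+\min\Big\{1,\frac{r^2}{T-\tau}\Big\},\qquad \eps_i=\sqrt{m_i+\eta}.
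\]

\begin{lemma}\label{lem:free}
The following hold for all $\tau<T$, $s\in\bbR^N$ and $\phi\in L^2(\tau,T)$.
\begin{enumerate}[(i)]
\item $\|A\|^2\le C|s|_m^2$, and $\Lambda\le C\mu\le C\eps^2$.
\item With $q=\kappa_\eps(\tau)|z(\tau)|_m^2+\Lambda x^2$,
\[
\ell(\tau,s)\le Cq,\qquad \ip{A-\bar A}{\phi}^2\le Cq\,\big(|\phi|_Z^2+\Lambda\|\phi\|^2\big).
\]
\item $\ip{A^{\tau,e_i}}{\phi}^2\le Cm_i^{-1}\big(\kappa_{\eps_i}(\tau)+\Lambda\big)\big(|\phi|_Z^2+\Lambda\|\phi\|^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (i) follows from \eqref{eq:idle}. Since $(R_j^*\phi)(\tau)=\phi(\tau)+\ip{A^{\tau,e_j}}{\phi}$, \eqref{eq:dual} gives
\[
\sum_jw_j(R_j^*\phi)(\tau)^2\le2H\phi(\tau)^2+C\mu\|\phi\|^2 .
\]
Integrating in $\tau$ gives $\Lambda\le C\mu$.

\emph{Step 1: a comparison.} We have $\sum_j\cC(s^j)/m_j=\cC(X)+\sum_j\cC(z^j)/m_j$. By \eqref{eq:square}, the equilibrium costs therefore satisfy
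\[
\sum_jJ^j=\tfrac12\|A\|^2+\ell(\tau,s)+\tfrac12\|\bar A\|^2+\cC(\bar X).
\]
The proof of \eqref{eq:smooth} applies to the unforced game and gives, for any $\beta^j$,
\[
J^j\le\ip{A}{\beta^j}+\frac{\cC(s^j(\tau)+\sS\beta^j)}{m_j}+\frac{\|R_j^*\beta^j\|^2}{2d_j}.
\]
Fix $\chi\in L^2(\tau,T)$ and take $\beta^j=m_j(\bar A+\phi)-z^j(\tau)\chi$. These controls sum to $\bar A+\phi$. Their storage costs sum to $\cC(\bar X+\sS\phi)+|z(\tau)|_m^2\,\cC(1-\sS\chi)$. Summing over $j$ and using \eqref{eq:bar}, we obtain
\[
\ell(\tau,s)+\tfrac12\|A-\bar A\|^2\le\ip{A-\bar A}{\phi}+C\big(|\phi|_Z^2+\Lambda\|\phi\|^2\big)+Cq_\chi,
\]
where
\[
q_\chi=\Lambda x^2+\sum_jz^j(\tau)^2\Big(\frac{\cC(1-\sS\chi)}{m_j}+\|R_j^*\chi\|^2\Big).
\]
First take $\phi=0$. Then replace $\phi$ by $\lambda\phi$ and minimize over $\lambda\in\bbR$. This yields
\begin{equation}\label{eq:qchi}
\ell(\tau,s)\le Cq_\chi,\qquad \ip{A-\bar A}{\phi}^2\le Cq_\chi\big(|\phi|_Z^2+\Lambda\|\phi\|^2\big).
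\end{equation}

\emph{Step 2: the choice $\chi=0$.} Here $q_\chi\le\Lambda x^2+C|z(\tau)|_m^2$. In particular, by \eqref{eq:bar} and \eqref{eq:qchi}, for every starting time $t$ and every $\phi\in L^2(t,T)$,
\begin{equation}\label{eq:crude}
\ip{A^{t,e_j}}{\phi}^2\le Cm_j^{-1}\big(|\phi|_Z^2+\Lambda\|\phi\|^2\big).
\end{equation}

\emph{Step 3: the choice $\chi=h^{-1}1_{[\tau,\tau+h]}$, with $0<h\le T-\tau$.} Now $\cC(1-\sS\chi)\le C(\eta/h+h)$, and $R_j^*\chi$ vanishes after $\tau+h$. For $t\in[\tau,\tau+h]$, apply \eqref{eq:crude} to $\phi=\chi1_{[t,T]}$, which has $|\phi|_Z^2\le C+\eta/h$ and $\|\phi\|^2\le1/h$. Integration in $t$ gives
\[
\|R_j^*\chi\|^2\le\frac2h+\frac{C(h+\eta+\Lambda)}{m_j}.
\]
Since $\eta\le T\eta/h$, it follows that
\begin{equation}\label{eq:qh}
q_\chi\le\Lambda x^2+C\sum_j\frac{z^j(\tau)^2}{m_j}\Big(\frac{m_j+\eta}{h}+h+\Lambda\Big).
\end{equation}

For (ii), use Step 2 when $T-\tau\le\eps^2$. Otherwise use \eqref{eq:qh} with $h=\min\{\eps,T-\tau\}$, and recall that $\Lambda\le C\eps$.

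For (iii), the state $s=e_i$ has $x=1$, $|z(\tau)|_m^2\le1/m_i$ and $\sum_jz^j(\tau)^2\le2$. So \eqref{eq:qh} gives $q_\chi\le Cm_i^{-1}(\eps_i^2/h+h+\Lambda)$. Make the same choices as in (ii), with $\eps_i$ in place of $\eps$. The contribution of $\bar A$ is covered by \eqref{eq:bar}, because $\kappa_{\eps_i}\ge m_i$.
\end{proof}

Let $M_j$ be the Volterra operator with kernel $v^{\tau,e_j}(t)$. When operator $j$ adds $u$ to her feedback, the change $X$ in the total SOC satisfies $\dot X+kX=u+M_ju$. Hence
\begin{equation}\label{eq:RM}
R_j=R(I+M_j).
\end{equation}
The next lemma says that, on average, the price responds to a deviation as it would under the planner.

\begin{lemma}\label{lem:M}
There is $\eps_0>0$, depending only on $(T,\gamma,\delta)$, such that for $\eps\le\eps_0$ and $\phi\in L^2(0,T)$,
\[
\sum_jw_j\|M_j^*\phi\|^2\le C\eps^{1/3}D\,\|\phi\|^2 .
\]
Moreover, $\Lambda\le H+C\eps^{1/6}D$ for all $\eps$.
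\end{lemma}

\begin{proof}
Put $h=\eps^{2/3}$, and choose $\eps_0\le1$ so that $2h\le T$. We have $(M_j^*\phi)(\tau)=\ip{v^{\tau,e_j}}{\phi}$. We estimate $v=v^{\tau,s}$ separately near $\tau$ and at later times.

\emph{Near $\tau$.} Let $\phi$ be supported in $[\tau,\tau+2h]\cap[\tau,T]$. Since $v=(I+k\sS)(A-\bar A)$, we have $\ip{v}{\phi}=\ip{A-\bar A}{\phi'}$, where $\phi'(t)=\phi(t)+\int_t^Tk\phi$ for $t\ge\tau$. The function $\phi'$ is supported in the same interval, and $\|\phi'\|\le C\|\phi\|$. As $\eta+\Lambda\le Ch$, we get $|\phi'|_Z^2+\Lambda\|\phi'\|^2\le Ch\|\phi\|^2$. Lemma~\ref{lem:free}(ii) then gives
\begin{equation}\label{eq:near}
\ip{v}{\phi}^2\le Ch\,\kappa_\eps(\tau)\,|s|_m^2\,\|\phi\|^2 .
\end{equation}

\emph{Later times.} Let $\tau\le T-2h$ and $\ell_t=\ell(t,s(t))$. For $t\in[\tau,\tau+h]$ we have $T-t\ge\eps$, so $\kappa_\eps(t)\le2\eps$. The definition of $\ell$ and Lemma~\ref{lem:free}(ii) give
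\[
-\dot\ell_t\ge\frac\gamma2|z(t)|_m^2\ge\frac c\eps\big(\ell_t-C\Lambda X(t)^2\big).
\]
By Lemma~\ref{lem:free}, both $X(t)^2$ and $\ell_\tau$ are at most $C|s|_m^2$. Gronwall's inequality yields
\begin{equation}\label{eq:far}
\int_{\tau+h}^Tv^2\,dt\le2\ell_{\tau+h}\le C\big(e^{-ch/\eps}+\Lambda\big)|s|_m^2 .
\end{equation}

\emph{Conclusion.} Let $\phi\in L^2(0,T)$ be arbitrary. By \eqref{eq:dual}, \eqref{eq:near} and \eqref{eq:far},
\[
\sum_jw_j(M_j^*\phi)(\tau)^2\le C\mu\times
\begin{cases}
h\eps\int_\tau^{\tau+h}\phi^2\,dt+(e^{-ch/\eps}+\Lambda)\|\phi\|^2,&\tau\le T-2h,\\
h\,\kappa_\eps(\tau)\|\phi\|^2,&\tau>T-2h .
\end{cases}
\]
We have $\int_{T-2h}^T\kappa_\eps\le2h\eps+\eps^2(1+\log(2h/\eps^2))\le Ch\eps$ and $e^{-ch/\eps}\le C\eps^{7/3}$. Integrating in $\tau$ gives
\[
\sum_jw_j\|M_j^*\phi\|^2\le C\mu\big(\eps^{7/3}+\Lambda\big)\|\phi\|^2\le C\big(\eps^{1/3}m^2+\mu\Lambda\big)\|\phi\|^2 .
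\]
Since $\mu\Lambda\le C\mu^2\le Cm^2$, \eqref{eq:RM} and $\|R\|\le1$ give $\Lambda\le CD$. Consequently $\mu\Lambda\le C\eps^2D$, which proves the first claim.

Using \eqref{eq:RM} again, we get $\sqrt\Lambda\le\sqrt H+C\eps^{1/6}\sqrt D$. This proves the second claim for $\eps\le\eps_0$. For $\eps>\eps_0$ it follows from $\Lambda\le C\mu\le Cm^2/\eps_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:star} and \eqref{eq:loss},
\[
\sum_i\Big(\hat J^i-\ip{\hat P}{m_iA^\star}-\frac{|m_iA^\star|_Z^2}{2m_i}\Big)=\cL+\tfrac12\|\hat P-P^\star\|^2 .
\]
By \eqref{eq:smooth} with $\beta=m_iA^\star$, the left side is at most
\[
\tfrac12\sum_iw_i\|R_i^*A^\star\|^2\le\tfrac12\Lambda\|A^\star\|^2\le\Lambda W^\star .
\]
Lemma~\ref{lem:M} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ol}]
Each cost is convex in the operator's own control, so the open-loop equilibria are the solutions of $P+\alpha^i+Z\alpha^i/m_i=0$. These equations characterize the unique maximizer of the strongly concave functional $W-\frac12\sum_i\|\alpha^i\|^2$.

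With equal shares the maximizer is symmetric, and $A-A^\star=-((N+1)I+NZ)^{-1}A^\star$. This operator commutes with $I+Z$ and has norm at most $1/(N+1)$. The first bound follows from \eqref{eq:loss}.

Under the second hypothesis, integration by parts gives $\ip{P^0}{\beta}=\E[P^0_T(\sS\beta)_T]-\ip{b}{\sS\beta}$. Since $\gamma,\delta>0$ and $A^\star=-P^0-ZA^\star$, we get $|\ip{A^\star}{\beta}|\le C(P^0)|\beta|_Z$. Put $\Delta^i=\alpha^i-m_iA^\star$. Subtract \eqref{eq:star} from the equilibrium equation, pair with $\Delta^i$ and sum. This gives
\[
2\cL^{\rm ol}+\sum_i\|\Delta^i\|^2=-\sum_im_i\ip{A^\star}{\Delta^i}\le C(P^0)\Big(\sum_im_i^3\Big)^{1/2}\big(2\cL^{\rm ol}\big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:asym}}

Put
\[
a_i=\sqrt{\frac{\gamma}{2m_i+\eta}},\qquad \tn{\beta}_i^2=d_i\|G_i\beta\|^2+\frac{|\beta|_Z^2}{m_i}.
\]
Then $a_i\ge c/\eps$, $m_ia_i=\sqrt\gamma\,\theta_i$ and $d_ia_i^2=\gamma/m_i$. In particular,
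\begin{equation}\label{eq:tn}
\|G_i\beta\|^2+a_i^2\|\sS\beta\|^2\le\tn{\beta}_i^2/d_i .
\end{equation}
Call operator $i$ \emph{regular} if $m_i\ge\eps^{1/2}D$. The others have small total weight:
\begin{equation}\label{eq:irr}
\sum_{i\text{ not regular}}w_i\le\sum_{i\text{ not regular}}m_i^2\le\eps^{1/2}D .
\end{equation}

We use the following classical theorem of Macaev, Gohberg and Krein \citep[Chapter~III]{gk}. Let $1<p<\infty$, and let $\|\cdot\|_p$ be the Schatten $p$-norm. If a Hilbert--Schmidt operator $E$ on $L^2(0,T)$ has kernel $E(t,\tau)$, then its triangular truncation, with kernel $E(t,\tau)1_{\{t>\tau\}}$, has $p$-norm at most $C_p\|E\|_p$. The constant $C_p$ depends only on $p$.

\begin{lemma}\label{lem:G}
Fix $t_1<T$. As $\eps\to0$, uniformly over regular $i$ and $\beta\in\cH$,
\[
d_i\big\|1_{[0,t_1]}(G_i-I-a_i\sS)\beta\big\|^2\le o(1)\,\tn{\beta}_i^2 .
\]
\end{lemma}

\begin{proof}
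It suffices to treat deterministic $\beta$ and then apply the result path by path. Write $d=d_i$, $a=a_i$, $G=G_i$ and $L=R_i-I$.

\emph{Step 1: $L$ is small.} Put $n^2=\|\beta\|^2+|\beta|_Z^2/m_i$ and $\sigma=\sS\beta$. Lemma~\ref{lem:free}(iii), applied to $\phi=\beta1_{[\tau,T]}$, gives
\begin{equation}\label{eq:Lpt}
(L^*\beta)(\tau)^2\le Cm_i^{-1}\big(\kappa_{\eps_i}(\tau)+\Lambda\big)\big(|\beta|_Z^2+\sigma(\tau)^2+\Lambda\|\beta\|^2\big).
\end{equation}
We have $\|\sigma\|^2\le Cm_in^2$ and $\|\beta\|^2\le m_in^2/\eps_i^2$. Therefore $\sup\sigma^2\le2\|\sigma\|\|\beta\|\le Cm_in^2/\eps_i$. Also $\int_0^T\min\{1,\eps_i^2/(T-\tau)\}\,d\tau\le C\eps_i^{3/2}$. It follows that
\[
\int_0^T\kappa_{\eps_i}\,d\tau\le C\eps,\qquad \int_0^T\kappa_{\eps_i}\sigma^2\,d\tau\le C\eps^{1/2}m_in^2 .
\]
Finally, $\Lambda\le C\eps^2$, and regularity gives $\Lambda/m_i\le CD/m_i\le C\eps^{-1/2}$. Integrating \eqref{eq:Lpt} now gives the first bound in
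\begin{equation}\label{eq:L}
\|L^*\beta\|^2\le C\eps^{1/2}n^2,\qquad \|L\|_{\HS}^2\le C/m_i .
\end{equation}
The second bound follows from Lemma~\ref{lem:free}(i).

\emph{Step 2: factorization.} Let $b(t)$ solve $(d-1)\dot b=d(b^2-a^2)$ with $(d-1)b(T)=\delta/m_i$, and put $U=(d-1)I+d\,b\,\sS$. Integration by parts gives
\[
\|U\beta\|^2=\|\beta\|^2+\frac{d\,|\beta|_Z^2}{m_i}\ge\max\big\{n^2,\ (d-1)^2\|\beta\|^2\big\}.
\]
Put $\Gamma=L^*U^{-1}$. By regularity, $m_i(d-1)=m_i+\eta\ge\eps^{1/2}(m^2+\eta^2)\ge\eps^{9/2}/2$. So \eqref{eq:L} yields
\[
\|\Gamma\|\le C\eps^{1/4},\qquad \|\Gamma\|_{\HS}\le C\eps^{-9/4}.
\]

Let $F=(dG-I)U^{-1}$. Then $F=I+B$ with $B$ a Volterra operator. Identity \eqref{eq:kalman} can be written as
\[
\|(dG-I)\beta\|^2=\|U\beta\|^2+2\ip{L^*\beta}{dG\beta}.
\]
Equivalently, $F^*F=I+E$, where
\[
E=\Gamma^*(F+U^{-1})+(F+U^{-1})^*\Gamma .
\]
Since $\|U^{-1}\|\le1$, we have $\|F\|^2\le1+2\|\Gamma\|(\|F\|+1)$. For small $\eps$ this gives, in turn, $\|F\|\le2$, $\|E\|\le6\|\Gamma\|$, $\|E\|_{\HS}\le6\|\Gamma\|_{\HS}$ and $\|F^{-1}\|\le2$.

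Now $(F^{-1})^*E=B-(F^{-1}-I)^*$, and the kernel of $(F^{-1}-I)^*$ vanishes for $t>\tau$. Hence $B$ is the triangular truncation of $(F^{-1})^*E$. With $p=32$,
\[
\|B\|\le\|B\|_{32}\le C\|E\|_{32}\le C\|E\|^{15/16}\|E\|_{\HS}^{1/16}\le C\eps^{3/32}.
\]

\emph{Step 3: conclusion.} We have $G-I-b\sS=BU/d$. Since $b(T)\ge0$ and $d/(d-1)\ge1$, the ratio $b(t)/a$ lies between $\tanh(a(T-t))$ and $\coth(a(T-t))$. It therefore tends to one uniformly on $[0,t_1]$. All the operators involved are causal, so with norms taken on $[0,t_1]$,
\[
\|(G-I-a\sS)\beta\|\le o(1)\big(\|\beta\|+a\|\sS\beta\|\big).
\]
For small $\eps$ this implies $\|\beta\|\le C(\|G\beta\|+a\|\sS\beta\|)$ on $[0,t_1]$. Substituting this back and using \eqref{eq:tn} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
We construct an approximate solution of \eqref{eq:foc} and control the error with \eqref{eq:kalman}.

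\emph{Step 1: the approximation.} Fix $\nu\in(0,1)$. The process $\psi$ depends continuously on $\eta$. Hence there are $t_1<T$ and $f\in\cH$ such that $\tilde\psi=\sS f$ vanishes on $[t_1,T]$ and $\|\psi-\tilde\psi\|\le\nu$ for all small $\eta$. To construct it, take $\psi$ at $\eta=0$, cut it off near $T$, and average it over a short preceding time window.

Put $\tilde Y=-\sqrt\gamma(I+Z)^{-1}\sS^*\tilde\psi$, so that $\|Y-\tilde Y\|\le C\nu$, and define
\[
\tilde\alpha^i=m_i\Big(A^\star+\Theta\tilde Y-\frac{\theta_i-\Theta}{\sqrt\gamma}f\Big).
\]
The corresponding price is $\tilde P=P^\star+\Theta\tilde Y$. Below, $o(1)$ refers to $\eps\to0$ with $\nu$ and $f$ fixed.

\emph{Step 2: the residual.} Let $\mathcal R_i(\beta)$ be the left side of \eqref{eq:foc} with $(\tilde P,\tilde\alpha^i)$ in place of $(\hat P,\hat\alpha^i)$. Since $\tilde\psi_T=0$, we have $Zf=\eta f+\gamma\sS^*\tilde\psi$. By \eqref{eq:RM}, $R_i^*A^\star=\psi+M_i^*\psi$. Together with \eqref{eq:star}, these give
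\begin{align*}
\mathcal R_i(\beta)={}&m_i\ip{\psi-\tilde\psi}{G_i\beta}+m_i\ip{M_i^*\psi}{G_i\beta}+\ip{R_i^*(\tilde\alpha^i-m_iA^\star)}{G_i\beta}\\
&-\frac{\eta(\theta_i-\Theta)}{\sqrt\gamma}\ip{f}{\beta}+m_i\ip{\tilde\psi}{(G_i-a_i\sS)\beta}.
\end{align*}
For each of the five terms, we bound the sum over $i$ of its squared dual norm with respect to $\tn{\cdot}_i$.
\begin{enumerate}[(1)]
\item By \eqref{eq:tn}, the first sum is at most $H\nu^2$.
\item The second is at most $\sum_iw_i\|M_i^*\psi\|^2=o(D)$, by Lemma~\ref{lem:M}.
\item Since $\theta_i^2\le\mu$ and $\Theta^2\le\mu$, the third is at most $C\mu\Lambda(\|\tilde Y\|^2+\|f\|^2)=o(D)$.
\item Since $\eta\|\beta\|^2\le m_i\tn{\beta}_i^2$, the fourth is at most $C\eta H\|f\|^2=o(D)$.
\item By \eqref{eq:tn}, the fifth term has squared dual norm at most $2w_i\|\tilde\psi\|^2$. By \eqref{eq:irr}, the operators that are not regular contribute $o(D)$. For regular $i$, integration by parts turns the term into
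\[
m_i\ip{\tilde\psi}{(G_i-I-a_i\sS)\beta}-m_i\ip{f}{\sS\beta}.
\]
By Lemma~\ref{lem:G} and \eqref{eq:tn}, its squared dual norm is at most $w_i\big(o(1)+2\|f\|^2/a_i^2\big)$. These also sum to $o(D)$.
\end{enumerate}
Thus $|\mathcal R_i(\beta)|\le r_i\tn{\beta}_i$, with $\sum_ir_i^2\le(C\nu^2+o(1))D$.

\emph{Step 3: stability.} Put $\xi^i=\hat\alpha^i-\tilde\alpha^i$ and $\xi=\sum_i\xi^i=\hat P-\tilde P$. Subtract $\mathcal R_i$ from \eqref{eq:foc}, take $\beta=\xi^i$, and use \eqref{eq:kalman}. This gives
\begin{equation}\label{eq:stab}
\ip{\xi}{\xi^i}+\tfrac12\tn{\xi^i}_i^2=-\mathcal R_i(\xi^i).
\end{equation}
Summing over $i$ and applying Young's inequality, we obtain
\begin{equation}\label{eq:err}
\|\xi\|^2+\tfrac14\sum_i\tn{\xi^i}_i^2\le\sum_ir_i^2\le\big(C\nu^2+o(1)\big)D .
\end{equation}

\emph{Step 4: the expansions.} Recall that $\sum_im_i(\theta_i-\Theta)=0$ and $\sum_im_i(\theta_i-\Theta)^2=H-\Theta^2$. Letting $\eps\to0$ and then $\nu\to0$ in \eqref{eq:err} proves \eqref{eq:e1} and \eqref{eq:e2}.

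By \eqref{eq:loss}, $\sqrt{2\cL}$ is a norm of the profile $(\hat\alpha^i-m_iA^\star)_i$. The same norm of $(\xi^i)_i$ is controlled by \eqref{eq:err}. Its square at $(\tilde\alpha^i-m_iA^\star)_i$ equals
\[
\Theta^2\big(\|\tilde Y\|^2+|\tilde Y|_Z^2\big)+(H-\Theta^2)\big(\|\tilde\psi\|^2+\eta\|f\|^2/\gamma\big).
\]
The same two limits prove \eqref{eq:e3}. Total profit is $W-\frac12\|A\|^2$, so
\[
\sum_i\Pi^i-\pi^\star=-\ip{A^\star}{\hat P-P^\star}-\cL-\tfrac12\|\hat P-P^\star\|^2 .
\]
With \eqref{eq:e1} and Theorem~\ref{thm:upper}, this proves \eqref{eq:e4}.

Finally, let $P^0\ne0$. Then $A^\star\ne0$ and $\psi\ne0$. The nonzero process $\zeta=\sS R\psi$ satisfies $\dot\zeta+k\zeta=\psi$. Since $(I+Z)^{-1}=RR^*/(1+\eta)$,
\[
\varrho=\frac{\sqrt\gamma}{1+\eta}\ip{\zeta}{\psi}=\frac{\sqrt\gamma}{1+\eta}\,\E\Big[\tfrac12\zeta_T^2+\int_0^Tk\zeta^2\,dt\Big]>0 .
\]
In particular $Y\ne0$.
\end{proof}

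\begin{proof}[Proof of Corollary \ref{cor:equal}]
Here $\Theta^2=H=1/(2N+\eta N^2)$ and $D\le4H$. Apply \eqref{eq:e1} and \eqref{eq:e3}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:major}]
Eventually $m=m_1$. We have $D=O(m^2)$ and $\Theta\le m^{3/2}+(\sum_{j\ge2}m_j^2)^{1/2}=o(m)$. So $\|\hat P-P^\star\|=o(m)$ by \eqref{eq:e1}. By \eqref{eq:star},
\[
\Pi^1=m\pi^\star-\frac{|\hat\alpha^1-mA^\star|_Z^2}{2m}-\ip{\hat P-P^\star}{\hat\alpha^1}.
\]
We use the notation of the proof of Theorem~\ref{thm:exp}. Since $\theta_1^2=m/2$ and $\nu$ is arbitrary, \eqref{eq:err} shows that $|\hat\alpha^1-mA^\star|_Z^2/(2m)=m^2\|\psi\|^2/4+o(m^2)$. Next,
\[
\ip{\hat P-P^\star}{\hat\alpha^1}=\ip{\hat P-P^\star}{\tilde\alpha^1}+\Theta\ip{\tilde Y}{\xi^1}+\ip{\xi}{\xi^1}.
\]
The first term is $o(m^2)$, because $\|\tilde\alpha^1\|=O(m)$. For the second, $\tilde Y=-Z\tilde Y-\sqrt\gamma\,\sS^*\tilde\psi$ gives $|\ip{\tilde Y}{\xi^1}|\le C\|\tilde\psi\|\,|\xi^1|_Z=O(m^{3/2})$, so it too is $o(m^2)$. By \eqref{eq:stab} and \eqref{eq:err}, the third is at most $(C\nu^2+o(1))m^2$ in absolute value. This proves the expansion of $\Pi^1$. Subtracting it from \eqref{eq:e4} gives the expansion for the fringe.

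For the merger, $m=M/N$ and $\sum_{j\ge2}m_j^2\le1/N=o(m^2)$, so the expansion applies afterwards. Before the merger, symmetry and \eqref{eq:e4} give each operator a profit of $\pi^\star+O(N^{-1/2})=\pi^\star+o(m)$ per unit of share. Since $\psi\ne0$, the merger lowers this profit.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hhi}}\label{app:hhi}

\begin{proof}
The upper bounds in (i) and (ii) follow from Theorem~\ref{thm:upper} and \eqref{eq:eta0}.

\emph{Lower bound in (i).} By \eqref{eq:e3}, $\cL\ge\frac12\min\{\|Y\|^2,\|\psi\|^2\}H-o(D)$. This proves the bound when $m\le m_0$, for some $m_0=m_0(P^0)>0$. Since $\HHI\le1$, it remains to bound $\cL$ away from zero when some operator $i$ has $m_i\ge m_0$.

We first bound the inverses of $R_i$ and $G_i$. For fixed $\tau$, the kernel of $G_i-I$ is the departure $u$ from the feedback that keeps operator $i$ idle in the unforced game from $(\tau,e_i)$. In that game, \eqref{eq:idle} gives $J^j\le0$ for $j\ne i$, and hence $J^i\ge0$. By Proposition~\ref{prop:eq}, $\|u\|^2$ is therefore at most the idle cost, which is at most $C/m_0$. Together with Lemma~\ref{lem:free}(i), this shows that the kernels $\lambda$ of both $G_i-I$ and $R_i-I$ satisfy
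\[
\sup_\tau\int_\tau^T\lambda(t,\tau)^2\,dt\le C/m_0 .
\]
If $\phi\in L^2(0,T)$ and $\phi'$ is either $G_i^*\phi$ or $R_i^*\phi$, then
\[
\phi(\tau)^2\le2\phi'(\tau)^2+\frac{C}{m_0}\int_\tau^T\phi^2\,dt .
\]
Gronwall's inequality gives $\|G_i^{-1}\|+\|R_i^{-1}\|\le C(m_0)$.

By \eqref{eq:foc} and \eqref{eq:star},
\[
G_i^*R_i^*\hat\alpha^i=-(\hat P-P^\star)-Z(\hat\alpha^i-m_iA^\star)/m_i .
\]
Hence $\|\hat\alpha^i\|\le C(m_0)\sqrt{\cL}$ by \eqref{eq:loss}, and so
\[
m_0|A^\star|_Z\le|\hat\alpha^i|_Z+|\hat\alpha^i-m_iA^\star|_Z\le C(m_0)\sqrt{\cL}.
\]
As $|A^\star|_Z>0$, this completes the proof of (i).

\emph{Lower bound in (ii).} For small $h$, take one operator with share $m$ and $n\ge h^{-2}$ others with equal shares, where $m^2+(1-m)^2/n=h$. Then $H=h/2$ and $\Theta\le m^{3/2}+n^{-1/2}=o(\sqrt h)$. For each fixed $P^0\neq0$, \eqref{eq:e3} gives
\[
\frac{\cL}{W^\star}=\frac h2\cdot\frac{\|\psi\|^2}{2W^\star}+o(h).
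\]
Take $P^0_t=\sin(\omega t)$. As $\omega\to\infty$, this signal tends weakly to zero and $\|P^0\|^2\to T/2$. Since $\eta=0$, the operators $Z$ and $R-I$ are compact on $L^2(0,T)$. Therefore $A^\star+P^0\to0$, $\psi-A^\star\to0$ and $ZA^\star\to0$ in norm, and $\|\psi\|^2/(2W^\star)\to1$. Letting first $h\to0$ and then $\omega\to\infty$ proves (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anunrojwong et~al.(2024)]{abbx}
J.~Anunrojwong, S.~R. Balseiro, O.~Besbes and B.~Xu.
Battery operations in electricity markets: Strategic behavior and distortions.
arXiv:2406.18685, 2024 (revised version).

\bibitem[Bensoussan and Frehse(2000)]{bf}
A.~Bensoussan and J.~Frehse.
Stochastic games for $N$ players.
\emph{Journal of Optimization Theory and Applications}, 105:543--565, 2000.

\bibitem[Fiechtner and Blanchet(2026)]{fb}
L.-B. Fiechtner and J.~Blanchet.
Strategic index reconstitution: Differential games, closed-loop equilibria and mean-field dynamics.
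arXiv:2609.15901, 2026.

\bibitem[Gohberg and Krein(1970)]{gk}
I.~C. Gohberg and M.~G. Krein.
\emph{Theory and Applications of Volterra Operators in Hilbert Space}.
American Mathematical Society, 1970.

\bibitem[Hu et~al.(2026)]{hlz}
R.~Hu, M.~Ludkovski and H.~Zhang.
Modeling stochastic multi-agent interaction in intraday battery energy storage dispatch with market power.
arXiv:2605.01178, 2026.

\bibitem[Jiang et~al.(2026)]{jns}
Z.~Jiang, X.~Nie and S.~Skoulakis.
The welfare gap of strategic storage: Universal bounds and price non-linearity.
arXiv:2602.19660, 2026.

\bibitem[Kalman(1964)]{kalman}
R.~E. Kalman.
When is a linear control system optimal?
\emph{Journal of Basic Engineering}, 86:51--60, 1964.

\bibitem[Karp(1987)]{karp}
L.~S. Karp.
Consistent policy rules and the benefits of market power.
American Agricultural Economics Association meeting paper, 1987.

\bibitem[Micheli et~al.(2023)]{mmn}
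A.~Micheli, J.~Muhle-Karbe and E.~Neuman.
Closed-loop Nash competition for liquidity.
\emph{Mathematical Finance}, 33, 2023. arXiv:2112.02961.

\bibitem[Roughgarden(2015)]{rough}
T.~Roughgarden.
Intrinsic robustness of the price of anarchy.
\emph{Journal of the ACM}, 62(5), 2015.

\bibitem[Salant et~al.(1983)]{ssr}
S.~W. Salant, S.~Switzer and R.~J. Reynolds.
Losses from horizontal merger: The effects of an exogenous change in industry structure on Cournot--Nash equilibrium.
\emph{Quarterly Journal of Economics}, 98:185--199, 1983.

\bibitem[Vayanos(1999)]{vayanos}
D.~Vayanos.
Strategic trading and welfare in a dynamic market.
\emph{Review of Economic Studies}, 66(2):219--254, 1999.

\end{thebibliography}

\end{document}
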